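# Feature Extrema and the Minimax Uniform Error of Misspecified Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear regressor is often required to be accurate at every input, although the target only lies near the span of the features. Under random design, existing guarantees multiply the approximation error by the Lebesgue constant of one particular estimator, and the best achievable error has remained unknown. We determine the minimax uniform error, up to a factor $O(\log d)$, for every set of $d$ bounded features, every design, every misspecification level and every sample size. It is governed by the linear combinations whose peaks carry little mass. We also give a polynomial-time estimator that knows neither the design nor the misspecification, and a lower bound with exactly the same amplification factor. For atomless designs that see the extrema of the feature span, every factor above 2 is attainable at the root-$n$ rate and no factor below 2 is. The factor 2 itself is attainable if and only if the span has uniformly flat extrema.

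## 1 Introduction

Reinforcement learning and optimization use a fitted function at inputs that the training data rarely visit, so they call for error bounds in the uniform norm. Suppose the target is within $\varepsilon$ of the span of $d$ features. The uniform error of least squares can then be of order $\Lambda\varepsilon$, where $\Lambda$ is the Lebesgue constant of the projection onto the span [BCCK15, MS25]. Maran and Szepesvári showed that scalar ridge regularization does not in general remove this amplification. They proposed a weighted estimator with additional features, which makes it constant for polynomials under uniform sampling [MS25]. These results concern specific estimators. They leave open how well *any* estimator can do for given features and a given design.

Several neighbouring questions are understood. Amplification of order nearly $\sqrt d$ can be unavoidable with polynomially many queries [DKWY20, LSW20]. Noise-free data are covered by optimal recovery [DFPW19, LSW20]. For a single prediction under a fixed design, linear estimators are nearly minimax [SY78, Don94], but passing to all predictions by a union bound can cost a factor $\sqrt d$. Local entropy gives the minimax rate when the loss is the statistical distance itself [Bir83, Ney23], which the uniform norm is not. Disagreement-based regression avoids amplification under test distributions with bounded density ratio, but does not control the supremum [ACK24].

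We answer the question with an idea of Hutter, Yang-Zhao and Majeed [HYM19], who studied when temporal difference methods confuse two environments. They take a linear combination of the features and cut off its pinnacle. The environment can absorb what remains, and the pinnacle is negligible unless the extremum is flat. In regression it is the misspecification that absorbs what remains, so the data see only the pinnacle. Measuring pinnacles against the noise leads to our main result.

**Theorem 5.1 (informal).** *Up to an additive $O(\varepsilon)$ and a factor $O(\log d)$, the minimax uniform error is the largest, over $k\le d$, of the radius needed to cover with $2^k$ balls those linear combinations whose pinnacle above height $\varepsilon$ has mean square at most $k/n$.*

The same pinnacles are the weights of an efficient estimator, and they determine which amplification factors are attainable. We borrow the construction of [HYM19], but use none of its theorems.

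Section 2 fixes notation and Section 3 introduces the efficient estimator. Section 4 shows that a minimax estimator has to depend on the design. Section 5 states the results and gives examples. Sections 6 and 7 explain the proof of Theorem 5.1. Full proofs are in Appendices A and B.

## 2 Background and Notation

### 2.1 Regression with Random Design

Let $\mathcal X$ be a measurable space with measurable singletons, and let $\mu$ be a probability measure on it, called the *design*. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$, and $\|g\|_\infty=\sup_x|g(x)|$. Norms of vectors are written $|w|_1$ and $|w|_2$. Balls are closed and taken in $\|\cdot\|_\infty$, and $\operatorname{rad}S=\sup_{g\in S}\|g\|_\infty$.

**Assumption 1.** The pairs $(x_i,y_i)$, $i\le n$, are i.i.d. with $x_i\sim\mu$ and $y_i=f(x_i)+\zeta_i$. The target is measurable with $\|f\|_\infty\le1$, and $\mathbb E[e^{s\zeta_i}\mid x_i]\le e^{s^2/2}$ for all real $s$.

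This covers labels in $[-1,1]$. All our lower bounds use standard Gaussian noise.

### 2.2 Linear Function Approximation

Let $V$ be the span of $d\ge1$ linearly independent, bounded, measurable features. For $\varepsilon\in[0,1]$, put
$$\operatorname{dist}(f)=\min_{v\in V}\|f-v\|_\infty,\qquad \mathcal F_\varepsilon=\{f:\|f\|_\infty\le1,\ \operatorname{dist}(f)\le\varepsilon\}.$$
The class $\mathcal F_\varepsilon$ is convex and symmetric.

**Definition 2.1 (Minimax Uniform Error).** $R_n(\varepsilon)$ is the infimum of all $r$ for which some estimator satisfies $\|\hat f-f\|_\infty\le r$ with probability at least $3/4$, for every $f\in\mathcal F_\varepsilon$ and all noise allowed by Assumption 1. The estimator may depend on $\mu$ and $\varepsilon$, and its output need not lie in $V$.

**Definition 2.2 (Pinnacle).** The pinnacle of $v$ above height $s\ge0$ is $[v]_s=\operatorname{sign}(v)\,(|v|-s)_+$.

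The pinnacle is the pointwise smallest function within distance $s$ of $v$:
$$\|v-[v]_s\|_\infty\le s,\qquad\text{and}\qquad \|g-v\|_\infty\le s\ \Rightarrow\ |[v]_s|\le|g|.\tag{1}$$
Also $|[cv]_s|\le c\,|[v]_s|$ for $c\in[0,1]$. The next definition is a uniform version of the flatness condition of [HYM19].

**Definition 2.3 (Uniformly Flat Extrema).** Let $p=\inf_{0\ne v\in V}\mu\{x:|v(x)|=\|v\|_\infty\}$. The span has *uniformly flat extrema* if $p>0$.

### 2.3 Ambiguity Sets

**Definition 2.4 (Ambiguity).** The ambiguity set at height $\varepsilon$ and resolution $t$ is
$$\mathcal A(\varepsilon,t)=\{v\in V:\ \|v\|_\infty\le1,\ \|[v]_\varepsilon\|_\mu\le t\}.$$
Let $e_k(S)$ be the infimum of all $r$ such that $2^k$ balls of radius $r$ centred in $V$ cover $S$. Define
$$H_n(\varepsilon)=\max_{k\in\{1,\dots,d\}}e_k\Big(\mathcal A\big(\varepsilon,\sqrt{k/n}\big)\Big).$$

## 3 Reproducing Weight Methods

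### 3.1 Clipped Leverage

**Definition 3.1 (Clipped Leverage).** For $a\ge0$, $\kappa(a)$ is the least $K$ such that
$$\|v\|_\infty\le as+\sqrt K\,\|[v]_s\|_\mu\qquad\text{for all }v\in V,\ s\ge0.$$
If there is no such $K$, then $\kappa(a)=\infty$.

We say that $\mu$ *sees the extrema* if $\|v\|_\infty$ equals the essential supremum of $|v|$ for every $v\in V$. Continuous features and a design of full support have this property.

**Proposition 3.2.**

1. *For $a,K>0$, we have $\kappa(a)\le K$ if and only if every $x$ has a kernel $w_x$ with $v(x)=\langle w_x,v\rangle_\mu$ for all $v\in V$, $\int|w_x|\,d\mu\le a$ and $\|w_x\|_\mu^2\le K$.*
2. *$\kappa(a)=\infty$ for $a<1$, and $\kappa(1)=1/p$.*
3. *If $\mu$ sees the extrema, then $\kappa(a)<\infty$ for every $a>1$.*

Least squares supplies one such kernel, so $\kappa(\Lambda)$ is at most the largest leverage score. Every weighted estimator that preserves $V$, as in [MS25], supplies another in its population form. Thus $\kappa$ accounts for all choices of additional features at once.

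### 3.2 The Pinnacle Estimator

Fix $\delta\in(0,1)$, and put $\ell=2d\ln(10n)+\ln(8/\delta)$ and $\rho=\sqrt{8\ell}$.

**Definition 3.3 (Pinnacle Estimator).** Given a query $x$, let $\lambda$ range over $1,2,4,\dots$, up to the first power of two that is at least $\rho n$. Compute
$$w^\lambda=\arg\min\Big\{|w|_1+\tfrac\lambda2|w|_2^2:\ \textstyle\sum_iw_iv(x_i)=v(x)\text{ for all }v\in V\Big\}.$$
Let $I_\lambda$ be the interval with centre $\sum_iw_i^\lambda y_i$ and half-length $\rho|w^\lambda|_2$. Starting from $0$, project successively onto the intervals $I_\lambda$ in decreasing order of $\lambda$, and finally onto $[-1,1]$. The result is $\hat f(x)$. If the constraints are infeasible, set $\hat f(x)=0$.

A prediction takes $O(\log(n\ell))$ convex quadratic programs with $d$ equality constraints each. We will see that $w^\lambda$ is a multiple of the pinnacle of an element of $V$. Weights of this form go back to [SY78], and the successive projections are a variant of the adaptation rules of [Lep91, GN97].

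## 4 A Counter-Example to Design-Free Optimality

Definition 2.1 lets the estimator know $\mu$. One might hope for a single estimator that is nearly minimax under every design. This is impossible.

Let $q$ be even, $m=q^8$, $n=m^3$ and $\varepsilon=q^{-2}$. There are $d=2m+1$ parameters, $\theta_0$ and $\theta_{c,i}$ for $c=\pm1$ and $i\le m$. The inputs, and the values of $v\in V$ at them, are
$$v(x_*)=q\theta_0,\qquad v(z_{c,i})=\theta_0+\theta_{c,i},\qquad v(b_{c,i})=\frac{\theta_{c,i}}q,\qquad v(b_{c,0})=\frac1m\sum_{i=1}^m\theta_{c,i}.$$
For $S\subset\{1,\dots,m\}$ of size $m/2$, the design $\mu_{c,S}$ spreads

- mass $\sqrt m/(4n)$ uniformly over all the $z_{c,i}$;
- the same mass uniformly over the $z_{-c,i}$ with $i\in S$;
- the rest uniformly over the $2m+2$ points $b$.

**Proposition 4.1.** *Under every $\mu_{c,S}$ we have $R_n(\varepsilon)=O(d^{-1/8})$. No single estimator has uniform error below $1/2$ with probability $3/4$ for all these designs and all $f\in\mathcal F_\varepsilon$.*

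One group of rare inputs gives an unbiased view of $\theta_0$ and the other does not. The sample is too small to show which is which.

## 5 Main Results

**Theorem 5.1 (Minimax Uniform Error).** *For all features, all designs, all $n\ge1$ and all $\varepsilon\in[0,1]$,*
$$\tfrac18\big(H_n(\varepsilon)-2\varepsilon\big)\ \le\ R_n(\varepsilon)\ \le\ 300\,(6+5\log_2d)\,H_n(\varepsilon).$$
*Moreover $R_n(\varepsilon)\le900\operatorname{rad}\mathcal A(\varepsilon,\sqrt{d/n})$. If some point has $\mu$-measure zero, then $R_n(\varepsilon)\ge H_n(\varepsilon)/10$.*

No burn-in sample size or condition on the covariance is required. The Lebesgue constant does not appear. Replacing the estimate by its best approximation in $V$ adds at most $\varepsilon$ to the upper bounds, so a linear predictor suffices.

### 5.1 An Amplification Perspective

Theorem 5.1 hides the constant in front of $\varepsilon$. We now determine it.

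**Theorem 5.2 (Oracle Inequality).** *With probability at least $1-\delta$, the pinnacle estimator satisfies*
$$\|\hat f-f\|_\infty\le\inf_{a\ge1}\Big\{(1+a)\operatorname{dist}(f)+34\sqrt{\kappa(a)\ell/n}\Big\}.$$
*On the same event its error is $O(\sqrt\ell\,H_n(\varepsilon))$ whenever $f\in\mathcal F_\varepsilon$ and $\varepsilon>0$.*

By Proposition 4.1, a factor polynomial in $d$ cannot be avoided in the last statement.

Call an amplification factor $A\ge1$ *attainable with constant $B$* if, for all large $n$, some estimator satisfies
$$\|\hat f-f\|_\infty\le A\operatorname{dist}(f)+B/\sqrt n$$
with probability at least $3/4$ whenever Assumption 1 holds. Call it *attainable* if this holds for some finite $B$.

**Theorem 5.3 (Converse).** *Suppose every point has $\mu$-measure zero. If $1+a$ is attainable with constant $B$, then $B\ge\frac14\sqrt{\kappa(a)}$.*

The amplification factors in Theorems 5.2 and 5.3 are identical, and the statistical terms differ by $O(\sqrt\ell)$. At the end of this trade-off we find a condition on the shape of the features.

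**Theorem 5.4 (Flatness and the Factor Two).** *Suppose every point has $\mu$-measure zero and $\mu$ sees the extrema. Then every $A>2$ is attainable and no $A<2$ is attainable. The factor $A=2$ is attainable if and only if $V$ has uniformly flat extrema.*

In particular, indicators of a finite partition into cells of positive mass attain the factor 2. Polynomials of degree at most $m$ on an interval, with $m\ge1$, do not.

**Example 1 (Polynomials).** Let $V$ consist of the polynomials of total degree at most $m\ge1$ on a convex body $\mathcal X\subset\mathbb R^q$. Let $\mu$ have density at least $c_0$ with respect to the uniform distribution. Fix $a>1$, and let $|v|$ be maximal at $x_0$.

Markov's inequality for derivatives, applied on segments from $x_0$, gives $|v|\ge(1-2m^2h)\|v\|_\infty$ on $x_0+h(\mathcal X-x_0)$. Take $h=(1-1/a)/(2m^2)$. Then $\|[v]_s\|_\mu\ge\sqrt{c_0h^q}\,(\|v\|_\infty/a-s)$, so
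$$\kappa(a)\le\frac{a^2}{c_0}\Big(\frac{2am^2}{a-1}\Big)^q.$$
For fixed $q$, $a$ and $c_0$ this is $O(d^2)$. Hence the pinnacle estimator reaches any fixed amplification above 2 with polynomially many samples, on any convex domain and without knowing the density.

**Example 2 (The Sphere).** Let $V$ consist of the linear functions on the unit sphere of $\mathbb R^d$, $d\ge2$, with the uniform design. Up to universal constants,
$$R_n(\varepsilon)\asymp\min\Big\{1,\ \varepsilon+\varepsilon\sqrt{\frac d{\ln(2+n\varepsilon^2/d)}}+\frac d{\sqrt n}\Big\}.$$
The calculation is in Appendix B. Here constant amplification needs exponentially many samples. The example also shows why large $k$ is needed in Definition 2.4. At $\varepsilon=0$ the term $k=1$ gives only $\sqrt{d/n}$.

## 6 Framework of Analysis

The upper bound in Theorem 5.1 uses an estimator that matches finitely many moments of the data. Such estimators were studied by Juditsky and Nemirovski [JN20], who proved near-optimality for particular classes and norms. Our task is to choose the moments for arbitrary features.

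**Definition 6.1 (Tests and Survivors).** A *test* is a measurable $h:\mathcal X\to[-1,1]$ with $\|h\|_\mu>0$. A function $g$ *survives* $h$ if $|\langle h,g\rangle_\mu|\le\frac12\|h\|_\mu^2$. For a finite family $\mathcal T$, let $W(\mathcal T)$ be the set of $g\in\mathcal F_\varepsilon$ that survive all its tests. The family is *affordable* if
$$\sum_{h\in\mathcal T}e^{-5n\|h\|_\mu^2}\le\tfrac18.$$

The set $W(\mathcal T)$ is convex and contains $0$.

**Proposition 6.2.** *If $\mathcal T$ is affordable, then $R_n(\varepsilon)\le50\operatorname{rad}W(\mathcal T)$.*

## 7 Theorem 5.1 Proof Idea

For the lower bound, we take many separated elements of an ambiguity set and use their pinnacles as targets. By (1) these targets are still far apart, while the laws of the data are close.

For the upper bound, note that a single test eliminates any convex set that stays away from $0$ in $L^2(\mu)$. At distance $\sqrt{k/n}$ we can afford about $2^k$ tests. This is also the number of balls of radius $O(H_n)$ that cover the functions of that size.

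The difficulty is that a ball may contain functions of much smaller $L^2(\mu)$ norm, and then it cannot be eliminated. We therefore work from small scales to large ones, and intersect each ball with the survivors of the earlier tests. The intersection is still convex. If it stays away from $0$, we eliminate it. Otherwise it contains a survivor from the previous scale, whose uniform norm is already bounded. Each scale adds one diameter to the bound. After $O(\log d)$ scales we reach $k\approx d$, where a volume argument removes everything else.

## 8 Conclusion

The uniform error of misspecified linear regression is determined by the pinnacles of the feature span. Their entropy gives the minimax error up to $O(\log d)$. Their mass decides which amplification factors are attainable, and flatness decides the boundary case.

Some gaps remain. We have not removed the factor $\log d$, and the estimator behind Theorem 5.1 is not computationally efficient. The worst-case price of not knowing the design lies between $d^{1/8}$ and $\sqrt{d\log n}$, and we do not know its exponent. Finally, Assumption 1 allows noise of the same order as the signal, so our lower bounds do not describe the regime of vanishing noise.

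## A Supporting Results

**Lemma A.1.** *We have $H_n(\varepsilon)>0$ and $\varepsilon\le\operatorname{rad}\mathcal A(\varepsilon,n^{-1/2})\le2H_n(\varepsilon)$.*

*Proof.* The set contains every $v\in V$ with $\|v\|_\infty\le\max\{\varepsilon,n^{-1/2}\}$. Together with any $v$ it contains the segment $[-v,v]$. Two balls cover this segment only if their radius is at least $\|v\|_\infty/2$. ∎

**Lemma A.2 (Separation).** *Let $t>0$, and let $C\subset\mathcal F_\varepsilon$ be nonempty and convex with $\|g\|_\mu>t$ for all $g\in C$. Then there is a test $h$ with $\|h\|_\mu\ge t$ that no element of $C$ survives.*

*Proof.* Let $h$ be the element of least norm in the $L^2(\mu)$-closure of $C$. It has a version with values in $[-1,1]$, and $\|h\|_\mu\ge t$. The projection inequality gives $\langle h,g\rangle_\mu\ge\|h\|_\mu^2$ for all $g\in C$. ∎

**Lemma A.3 (Last Scale).** *Let $b>0$ and $b\ge\varepsilon$. Suppose every $g\in W(\mathcal T)$ with $\|g\|_\mu\le\sqrt{d/n}$ has $\|g\|_\infty\le b$. Then one can add at most $15^d$ tests, each with $n\|h\|_\mu^2\ge d$, so that the set of survivors has radius at most $6b$.*

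*Proof.* By comparing volumes, $15^d$ balls of radius $b$ cover $\{v\in V:\|v\|_\infty\le7b\}$. After doubling their radii, they cover $\{g\in\mathcal F_\varepsilon:\|g\|_\infty=6b\}$.

Let $U$ be a doubled ball that contains some $g\in W(\mathcal T)$ with $\|g\|_\infty=6b$. All elements of $U$ have uniform norm at least $2b$. By hypothesis, all elements of the convex set $U\cap W(\mathcal T)$ then have $L^2(\mu)$ norm above $\sqrt{d/n}$. Add the test of Lemma A.2 for each such $U$.

No function of uniform norm $6b$ now survives. The set of survivors is convex and contains $0$, so no function of larger norm survives either. ∎

**Lemma A.4 (Duality).** *Let $\nu$ be a finite measure on $\mathcal X$ and let $a,\beta>0$. The following are equivalent.*

1. *$\|v\|_\infty\le as+\beta\|[v]_s\|_\nu$ for all $v\in V$ and $s\ge0$.*
2. *Every $x$ has a $w\in L^2(\nu)$ with $v(x)=\int wv\,d\nu$ for all $v\in V$, $\int|w|\,d\nu\le a$ and $\|w\|_\nu\le\beta$.*

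*Proof.* To get the first statement from the second, integrate $v=(v-[v]_s)+[v]_s$ against $w$.

Conversely, consider the seminorm
$$N(g)=\inf_{g'\in L^\infty(\nu)}\big\{a\|g'\|_{L^\infty(\nu)}+\beta\|g-g'\|_\nu\big\}$$
on $L^2(\nu)$. If $s=\|g'\|_{L^\infty(\nu)}$, then $|v-g'|\ge|[v]_s|$ almost everywhere. The first statement therefore gives $|v(x)|\le N(v)$ on $V$. By Hahn–Banach, $v\mapsto v(x)$ extends to a linear functional on $L^2(\nu)$ bounded by $N$. Since $N\le\beta\|\cdot\|_\nu$, it is represented by some $w$ with $\|w\|_\nu\le\beta$. Finally $\int|w|\,d\nu\le N(\operatorname{sign}w)\le a$. ∎

The sets $\{u>1\}$ with $u\in V$ have VC dimension at most $d$, so they have at most $(n+1)^d$ traces on $n$ points. We also use the relative Vapnik–Chervonenkis inequality [BBL05, Theorem 5.1]. If a class of sets has at most $M$ traces on any $2n$ points, then with probability at least $1-\delta'$ all its members satisfy
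$$\mu(E)-\mu_n(E)\le2\sqrt{\mu(E)\ln(4M/\delta')/n},$$
where $\mu_n$ is the empirical measure.

**Lemma A.5 (Sample Weights).** *With probability at least $1-\delta/2$, the following holds for every $a\ge1$ such that $\eta:=2\sqrt{\kappa(a)\ell/n}\le\frac12$. Every $x$ has a vector $w^\circ\in\mathbb R^n$ with $\sum_iw_i^\circ v(x_i)=v(x)$ for all $v\in V$, and*
$$|w^\circ|_1\le a+2\eta(a-1),\qquad|w^\circ|_2\le\sqrt{8\kappa(a)/n}.$$

*Proof.* The sets $\{|v|>s\}$ with $v\in V$ and $s>0$ have at most $(2n+1)^{2d}$ traces on $2n$ points. With probability at least $1-\delta/2$, they therefore all satisfy $\mu(E)\le2\mu_n(E)+4\ell/n$.

Put $\nu=n\mu_n$ and let $0\le s\le\|v\|_\infty$. Then
$$\|[v]_s\|_\mu^2=\int_0^{\|v\|_\infty-s}2t\,\mu\{|v|>s+t\}\,dt\le\frac2n\|[v]_s\|_\nu^2+\frac{4\ell}n(\|v\|_\infty-s)^2.$$
Substituting this into Definition 3.1 gives
$$(1-\eta)(\|v\|_\infty-s)\le(a-1)s+\sqrt{2\kappa(a)/n}\,\|[v]_s\|_\nu.$$
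Since $1/(1-\eta)\le1+2\eta\le2$, we obtain
$$\|v\|_\infty\le\big(a+2\eta(a-1)\big)s+\sqrt{8\kappa(a)/n}\,\|[v]_s\|_\nu.$$
This is trivially true for $s>\|v\|_\infty$ as well. Apply Lemma A.4. ∎

**Lemma A.6 (Noise).** *With probability at least $1-\delta/8$, we have $|\sum_iw_i^\lambda\zeta_i|\le\rho|w^\lambda|_2$ for all $\lambda$ and all queries $x$ with feasible constraints.*

*Proof.* By Lagrange duality, $w^\lambda$ minimizes $|w|_1+\frac\lambda2|w|_2^2-\sum_iw_iu(x_i)$ for some $u\in V$. Hence $\lambda w_i^\lambda=[u]_1(x_i)$.

Condition on the inputs. The sign pattern of $w^\lambda$ is determined by the traces of $\{u>1\}$ and $\{-u>1\}$, so there are at most $(n+1)^{2d}$ patterns. For a fixed pattern, $w^\lambda$ lies in a fixed subspace of dimension at most $d+1$.

The unit sphere of that subspace has a $\frac12$-net of size at most $5^{d+1}$. The supremum of a linear form over the sphere is at most twice its maximum over the net. The failure probability is thus at most $(n+1)^{2d}5^{d+1}e^{-\rho^2/8}\le\delta/8$. ∎

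## B Omitted Proofs

### Proposition 3.2 Proof

Part 1 is Lemma A.4 with $\nu=\mu$.

For part 2, the choice $s=\|v\|_\infty$ rules out $a<1$. For $s<\|v\|_\infty$, the ratio $\|[v]_s\|_\mu^2/(\|v\|_\infty-s)^2$ is at least $\mu\{|v|=\|v\|_\infty\}$. By dominated convergence it tends to this value as $s\uparrow\|v\|_\infty$. Hence $\kappa(1)=1/p$.

For part 3, normalize $\|v\|_\infty=1$, so that only $s<1/a$ matters. Then $\|[v]_s\|_\mu\ge\|[v]_{1/a}\|_\mu$. The right-hand side is continuous and positive on the compact unit sphere of $V$, so it is bounded away from zero. ∎

### Proposition 4.1 Proof

*Known design.* Let $v\in V$ be within $\varepsilon$ of $f$. For a set $E$ of positive mass, $\sum_iy_i\mathbf 1_E(x_i)/(n\mu(E))$ is unbiased for the average of $f$ on $E$, and has variance at most $2/(n\mu(E))$. Use this estimate for each point $b$ and for $E=\{z_{c,i}:i\le m\}$. The variances sum to $O(m^2/n+m^{-1/2})=O(\varepsilon^2)$. With probability at least $3/4$, all the corresponding averages of $v$ are thus known within $O(\varepsilon)$.

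The average of $v$ on $E$, minus $v(b_{c,0})$, equals $\theta_0$. So we know $\theta_0$ within $O(\varepsilon)$ and every other parameter within $O(q\varepsilon)$. The plug-in estimate has uniform error $O(q\varepsilon)=O(d^{-1/8})$.

*Unknown design.* Put $r=1/(2q)$. Under $\mu_{c,S}$, take $\theta_0=cr$ and $\theta_{c,i}=0$. Take $\theta_{-c,i}=-2cr$ for $i\in S$ and $\theta_{-c,i}=2cr$ otherwise. Let $f$ vanish at the points $b$ and equal $v$ elsewhere. Then $f\in\mathcal F_\varepsilon$ and $f(x_*)=c/2$. On the support of the design, $f(z_{c',i})=c'r$ whatever $(c,S)$ is. Given the inputs, the labels therefore carry no information about $c$.

Draw $S$ uniformly, and compare the inputs with those of the design that is uniform on both whole groups. Condition on which samples fall in the group $\{z_{-c,i}\}$, and let $N$ be their number. Given that no index repeats, their indices are uniform over distinct tuples under both laws. A repeat has probability at most $N(N-1)/m$ under either law, and $\mathbb E[N(N-1)]/m\le1/16$.

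The laws of the data for $c=1$ and $c=-1$ are therefore within total variation $1/8$. An estimator as in the statement would recover $c$ from the sign of $\hat f(x_*)$ with probability $3/4$. This requires total variation at least $1/2$. ∎

### Proposition 6.2 Proof

Let $h$ be a test and $s=\pm\frac12$. Then $\mathbb E[e^{sh(x)y}\mid x]\le e^u$, where $u=shf+h^2/8$ and $|u|\le\frac58|h|$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get
$$\mathbb E\exp\big(s(h(x)y-\langle h,f\rangle_\mu)\big)\le\exp\big(\tfrac34\|h\|_\mu^2\big).$$
Put $Y_h=\frac1n\sum_ih(x_i)y_i$. By Chernoff's bound, $|Y_h-\langle h,f\rangle_\mu|>12\|h\|_\mu^2$ has probability at most $2e^{-5n\|h\|_\mu^2}$. By affordability, with probability at least $3/4$ this happens for no $h\in\mathcal T$.

Fix a finite subset of $\mathcal F_\varepsilon$ that approximates every element of $\mathcal F_\varepsilon$ within $\|h\|_\mu^2$ in all the finitely many coordinates $\langle h,\cdot\rangle_\mu$. Output its first member $\hat f$ with $|Y_h-\langle h,\hat f\rangle_\mu|\le13\|h\|_\mu^2$ for all $h$, or $0$ if there is none.

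On the event above such a member exists, and $|\langle h,\hat f-f\rangle_\mu|\le25\|h\|_\mu^2$ for all $h$. By convexity and symmetry, $(\hat f-f)/50$ lies in $\mathcal F_\varepsilon$. Hence it lies in $W(\mathcal T)$. ∎

### Theorem 5.1 Proof

Write $H=H_n(\varepsilon)$.

*Lower bound.* Let $k$ attain the maximum in Definition 2.4, and let $0<r<H$. Greedy selection gives $2^k+1$ elements $v_j\in\mathcal A(\varepsilon,\sqrt{k/n})$ at mutual distances above $r$. The targets $f_j=[v_j]_\varepsilon/4$ lie in $\mathcal F_\varepsilon$. By (1), their mutual distances exceed $(r-2\varepsilon)/4$.

The relative entropy of the data under $f_j$ with respect to the data under the zero target is $n\|f_j\|_\mu^2/2\le k/32$. By Fano's inequality, every rule for identifying $j$ errs, for some $j$, with probability at least
$$1-\frac{k/32+\ln2}{\ln(2^k+1)}\ge\frac13.$$
An estimator with error at most $(r-2\varepsilon)/8$ identifies $j$. Hence $R_n(\varepsilon)\ge(r-2\varepsilon)/8$, and we let $r\uparrow H$.

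If $x_0$ is a null point, the targets $\pm\varepsilon\mathbf 1_{\{x_0\}}$ generate the same data. Then $R_n(\varepsilon)\ge\varepsilon$, and so $H\le10R_n(\varepsilon)$.

*Upper bound.* Let $g\in\mathcal F_\varepsilon$ have $\|g\|_\mu\le2t$, and let $v$ be its best approximation in $V$. Then $\|v\|_\infty\le2$, and (1) gives
$$v/2\in\mathcal A(\varepsilon,t),\qquad\|g-v\|_\infty\le\varepsilon.\tag{2}$$
Put $J=\lfloor\log_4d\rfloor$ and $G_j=\{g\in\mathcal F_\varepsilon:\|g\|_\mu\le2^{j+1}/\sqrt n\}$ for $0\le j\le J$. By (2) and Lemma A.1, $\operatorname{rad}G_0\le6H$. By (2) and Definition 2.4 with $k=4^j$, the set $G_j$ is covered by $2^{4^j}$ balls of radius $3H+\varepsilon\le5H$.

We construct families $\emptyset=\mathcal T_0\subset\mathcal T_1\subset\dots\subset\mathcal T_J$ such that
$$\operatorname{rad}\big(W(\mathcal T_j)\cap G_j\big)\le(6+10j)H.\tag{3}$$
This holds for $j=0$. Given $\mathcal T_{j-1}$, consider the convex set $C_U=U\cap W(\mathcal T_{j-1})$ for each ball $U$ in the cover of $G_j$. If $C_U$ is nonempty and misses $G_{j-1}$, add the test of Lemma A.2. This adds at most $2^{4^j}$ tests, each with $n\|h\|_\mu^2\ge4^j$.

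To verify (3), take $g\in W(\mathcal T_j)\cap G_j$ and a ball $U$ of the cover that contains it. Then $g\in C_U$, and $g$ has survived the new tests. So $C_U$ contains some $g'\in G_{j-1}$. Since $g'\in W(\mathcal T_{j-1})$, the induction hypothesis applies to it. Together with $\|g-g'\|_\infty\le10H$, this proves (3).

As $2^{J+1}>\sqrt d$, Lemma A.3 applies to $\mathcal T_J$ with $b=(6+10J)H$. The resulting family is affordable, because
$$\sum_{j\ge1}(2e^{-5})^{4^j}+(15e^{-5})^d<\tfrac18.$$
Proposition 6.2 gives $R_n(\varepsilon)\le300b\le300(6+5\log_2d)H$. The estimate lies in $\mathcal F_\varepsilon$, and hence within $\varepsilon$ of $V$.

Finally, put $\omega=\operatorname{rad}\mathcal A(\varepsilon,\sqrt{d/n})\ge\varepsilon$. By (2), Lemma A.3 also applies to the empty family with $b=3\omega$. This gives $R_n(\varepsilon)\le900\omega$. ∎

### Theorem 5.2 Proof

Work on the events of Lemmas A.5 and A.6. Fix $a\ge1$ and a query $x$, and put
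$$D=\operatorname{dist}(f)\le1,\qquad\eta=2\sqrt{\kappa(a)\ell/n},\qquad\beta=\sqrt{8\kappa(a)/n}.$$
We must show that the error is at most $(1+a)D+17\eta$. It never exceeds 2, so we may assume $\eta\le\frac12$ and $aD\le2$. Let $w^\circ$ be given by Lemma A.5. In particular the constraints are feasible.

*The projections.* By Lemma A.6, $I_\lambda$ contains $m_\lambda=\sum_iw_i^\lambda f(x_i)$. Since the weights reproduce $V$,
$$|m_\lambda-f(x)|\le B_\lambda:=(1+|w^\lambda|_1)D.$$
Let $\lambda'<\lambda$. Adding the two optimality inequalities gives $|w^\lambda|_2\le|w^{\lambda'}|_2$. The optimality of $w^{\lambda'}$ then gives $|w^{\lambda'}|_1\le|w^\lambda|_1$. Thus $B_{\lambda'}\le B_\lambda$.

Just after the projection onto $I_\lambda$, the error is at most $B_\lambda+2\rho|w^\lambda|_2$. A later projection lands between the current point and $m_{\lambda'}$, so it preserves this bound. The projection onto $[-1,1]$ preserves it too. Hence, for every $\lambda$ in the grid,
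$$|\hat f(x)-f(x)|\le D+D|w^\lambda|_1+2\rho|w^\lambda|_2.\tag{4}$$

*The choice of $\lambda$.* Put $\bar D=D+n^{-1/2}$ and $\lambda^*=\rho/(\bar D\beta)$. Taking $s=0$ in Definition 3.1 shows $\kappa(a)\ge1$. Together with $\eta\le\frac12$, this gives $n^{-1/2}\le\beta\le1$. Hence $1\le\lambda^*\le\rho n$, and the grid contains some $\lambda\in[\lambda^*,2\lambda^*]$. By the arithmetic–geometric mean inequality and the optimality of $w^\lambda$,
$$\bar D|w^\lambda|_1+2\rho|w^\lambda|_2\le\bar D\Big(|w^\lambda|_1+\frac\lambda2|w^\lambda|_2^2\Big)+\frac{2\rho^2}{\bar D\lambda}\le\bar D|w^\circ|_1+3\rho\beta.$$
Now $D|w^\circ|_1\le aD+4\eta$, $\ n^{-1/2}|w^\circ|_1\le\beta\le\eta$, and $\rho\beta=4\eta$. Substituting into (4) gives $(1+a)D+17\eta$.

*Comparison with $H_n$.* Put $\omega=\operatorname{rad}\mathcal A(\varepsilon,n^{-1/2})$, so that $\varepsilon\le\omega\le2H_n(\varepsilon)$. If $\omega=1$, the claim is trivial. Otherwise every $v\in V$ with $\|[v]_\varepsilon\|_\mu\le n^{-1/2}$ has $\|v\|_\infty\le\omega$, since a counter-example could be shrunk to have norm in $(\omega,1]$.

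For arbitrary $v$ and $s$, this applies to $v/c$ whenever $c>s/\varepsilon+\sqrt n\,\|[v]_s\|_\mu$. Hence $\kappa(\omega/\varepsilon)\le n\omega^2$. Taking $a=\omega/\varepsilon$ bounds the error by $(2+34\sqrt\ell)\omega$. ∎

### Theorem 5.3 Proof

Fix $v\in V$, a point $x_0$ and a number $t>\|[v]_1\|_\mu$. After changing the sign of $v$ we may assume $v(x_0)\ge0$. Put $c=1/(4t\sqrt n)$. Let $f=c[v]_1$ away from $x_0$, and let $f(x_0)=c(v(x_0)+1)$. Then $\operatorname{dist}(\pm f)\le c$, and $\|f\|_\infty\le1$ for large $n$.

The relative entropy between the data under $f$ and under $-f$ is $2n\|f\|_\mu^2\le1/8$. By Pinsker's inequality, their total variation is at most $1/4$. The two success events therefore intersect. At an outcome in both, the triangle inequality at $x_0$ gives
$$c(v(x_0)+1)\le(1+a)c+B/\sqrt n,$$
that is, $v(x_0)\le a+4Bt$. Since $x_0$ and $t$ were arbitrary, $\|v\|_\infty\le a+4B\|[v]_1\|_\mu$. Scaling extends this to every height $s>0$, and continuity to $s=0$. Thus $\kappa(a)\le16B^2$. ∎

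### Theorem 5.4 Proof

The negative statements follow from Theorem 5.3 and Proposition 3.2. For the positive ones, it suffices by Proposition 3.2 to show that $1+a(2a-1)$ is attainable whenever $\kappa(a)<\infty$.

Apply Lemma A.5 with $\delta=\frac12$ and a sufficiently large fixed sample size $n_0$. It shows that there are points $z_1,\dots,z_{n_0}$ and, for each $x$, coefficients $c_j(x)$ such that
$$v(x)=\sum_jc_j(x)v(z_j)\ \text{ for all }v\in V,\qquad\sum_j|c_j(x)|\le2a-1.$$
With the kernels of Proposition 3.2, put $Y_j=\frac1n\sum_iw_{z_j}(x_i)y_i$ and $\hat f(x)=\sum_jc_j(x)Y_j$.

Let $v$ be the best approximation of $f$. The mean of $Y_j$ is within $a\operatorname{dist}(f)$ of $v(z_j)$, and its variance is at most $2\kappa(a)/n$. By Markov's inequality, with probability at least $3/4$ every $Y_j$ is within $\sqrt{8n_0\kappa(a)/n}$ of its mean. On this event,
$$\|\hat f-f\|_\infty\le\big(1+a(2a-1)\big)\operatorname{dist}(f)+(2a-1)\sqrt{8n_0\kappa(a)/n}.\qquad∎$$

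### Example 2 Proof

Put $t=\sqrt{d/n}$ and $Q=\ln(2+\varepsilon^2/t^2)$. By rotation invariance, $\mathcal A(\varepsilon,t)$ is a ball of $V$, of radius $\omega$ say. Comparing volumes gives $H_n(\varepsilon)\ge\omega/2$. Theorem 5.1 then gives $\omega/20\le R_n(\varepsilon)\le900\omega$.

It remains to find the $r$ for which $\|[rX]_\varepsilon\|_\mu\le t$, where $X$ is the first coordinate. We use the standard cap estimates
$$c_1e^{-c_2ds^2}\le\mu\{|X|\ge s\}\le2e^{-ds^2/2}.$$
Here $c_1,c_2>0$ are universal, and the left inequality requires $s\le\frac12$.

Both $r=\varepsilon$ and $r=t\sqrt d$ qualify. Integrating the upper cap estimate gives $\|[rX]_\varepsilon\|_\mu^2\le4(r^2/d)e^{-d\varepsilon^2/(2r^2)}$, so $r=\frac13\varepsilon\sqrt{d/Q}$ qualifies too.

Conversely, let $r\ge C(\varepsilon+\varepsilon\sqrt{d/Q}+t\sqrt d)$ for a large universal $C$. Put $s=\max\{2\varepsilon/r,\,1/(2\sqrt d)\}\le\frac12$. On $\{|X|\ge s\}$ the pinnacle has size at least $rs/2\ge\max\{\varepsilon,Ct/4\}$. Since $ds^2\le\frac14+4Q/C^2$, this set has mass at least
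$$c_1e^{-c_2/4}e^{-Q/2}\ge\frac{c_1e^{-c_2/4}\,t}{3\max\{\varepsilon,t\}}.$$
Hence $\|[rX]_\varepsilon\|_\mu^2\ge c_1e^{-c_2/4}Ct^2/12>t^2$. We conclude that $\omega\asymp\min\{1,\ \varepsilon+\varepsilon\sqrt{d/Q}+t\sqrt d\}$. ∎

## C List of Notation

| Symbol | Meaning |
|---|---|
| $V$, $d$ | The feature span and its dimension |
| $\mu$, $n$ | The design and the sample size |
| $\operatorname{dist}(f)$ | Uniform distance from $f$ to $V$ |
| $\mathcal F_\varepsilon$ | Targets bounded by 1 and within $\varepsilon$ of $V$ |
| $R_n(\varepsilon)$ | Minimax uniform error |
| $[v]_s$ | Pinnacle of $v$ above height $s$ |
| $\mathcal A(\varepsilon,t)$, $H_n(\varepsilon)$ | Ambiguity set and its largest entropy number |
| $\kappa(a)$ | Clipped leverage |
| $p$ | Infimum of the masses of extremal sets |
| $W(\mathcal T)$ | Survivors of the tests $\mathcal T$ |
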